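# Finite-sample Contraction Rates for Matérn Gaussian Processes on Riemannian Manifolds: When Intrinsic Priors Fail, and How to Repair Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process on a Riemannian manifold can be built intrinsically, from the Laplace–Beltrami spectrum, or extrinsically, by restricting a Euclidean process. On a fixed manifold the two Matérn constructions share one asymptotic rate. Is the intrinsic one at least as good at finite sample sizes? We determine its worst-case posterior risk, and the minimax risk, for every sample size. Our constants depend on the manifold only through its dimension and bounds on its Ricci curvature and diameter. With fixed hyperparameters, the intrinsic Matérn process is uniformly optimal exactly when the volume is bounded below. With tuned hyperparameters, and enough smoothness, it is optimal whenever the sectional curvature is bounded below. Positive Ricci curvature is not enough: on certain spheres, every prior with decreasing weights on the Laplace–Beltrami eigenfunctions is worse than an untuned extrinsic Matérn process by a power of the sample size. Finally, we construct a new intrinsic Matérn process which is minimax optimal on every manifold in our class, at every sample size, given only the smoothness.

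## 1 Introduction

Gaussian processes are a standard tool for regression with uncertainty estimates, and they are increasingly used on curved input spaces. The usual geometric model is the *intrinsic* Matérn process, whose covariance is a function of the Laplace–Beltrami operator [2, 14]. The usual baseline is the *extrinsic* Matérn process, which uses Euclidean distances in an embedding.

Rosa, Borovitskiy, Terenin and Rousseau [23] asked whether the intrinsic model is provably better. They showed that on a fixed $d$-dimensional manifold both models attain the squared error $n^{-2\beta/(2\beta+d)}$ for functions of smoothness $\beta$. Their experiments favored the intrinsic model, and they called for a non-asymptotic analysis.

The asymptotic rate takes over only once the data resolve every feature of the manifold. Before that point a thin tube looks like a curve, and the apparent dimension can vary with both scale and location. We therefore ask which priors are optimal with constants that do not depend on the manifold.

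**Contributions.** We work under a lower bound on Ricci curvature, with no lower bound on volume, injectivity radius or reach. Let $\mu$ be the normalized volume and $V(x,r)$ the $\mu$-measure of the geodesic ball of radius $r$ about $x$. The answer is governed by two quantities:
$$
G_n=\inf_{r>0}\int\Big(r^{2\beta}+\frac1{nV(x,r)}\Big)d\mu(x),
\qquad
L_n=\int\inf_{r>0}\Big(r^{2\beta}+\frac1{nV(x,r)}\Big)d\mu(x).
\tag{1}
$$
The first uses one global bandwidth and the second uses a local one. We prove the following.

1. No prior with decreasing spectral weights has risk below order $G_n$, whereas the minimax risk has order $L_n$.
2. The two quantities are comparable under a lower bound on sectional curvature. Under positive Ricci curvature they can differ by a power of $n$, and the extrinsic process can then beat all such priors.
3. Changing one factor in the heat-kernel formula for the Matérn covariance gives an intrinsic prior that always attains $L_n$.

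Thus the standard intrinsic process does not dominate the extrinsic one, even up to constants. The modified process does.

## 2 Background

We observe $y_i=f_0(x_i)+\varepsilon_i$ for $i\le n$. The $x_i\sim\mu$ and $\varepsilon_i\sim\mathrm N(0,\sigma^2)$ are independent, and $\sigma>0$ is known. Under a prior $\Pi=\mathrm{GP}(0,k)$, the posterior is Gaussian with mean and variance
$$
m[\boldsymbol y](x)=\boldsymbol k_x^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\boldsymbol y,
\qquad
v(x)=k(x,x)-\boldsymbol k_x^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\boldsymbol k_x,
$$
where $\mathbf K=(k(x_i,x_j))_{ij}$ and $\boldsymbol k_x=(k(x,x_i))_i$. We write $\mathbb H$ for the reproducing kernel Hilbert space of $k$, and $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

### 2.1 Posterior Contraction Rates

As in [23, 31], we measure contraction by the posterior risk. We also consider the risk of the posterior mean:
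$$
R_n(\Pi,f_0)=\mathbb E_{\boldsymbol x,\boldsymbol y}\,\mathbb E_{f\sim\Pi(\cdot\mid\boldsymbol x,\boldsymbol y)}\|f-f_0\|_2^2,
\qquad
R_n^{\rm mean}(\Pi,f_0)=\mathbb E_{\boldsymbol x,\boldsymbol y}\|m[\boldsymbol y]-f_0\|_2^2 .
$$
For Gaussian priors, $R_n=R_n^{\rm mean}+\mathbb E\int v\,d\mu$.

**Result 1** ([23]). *Let $\mathcal M\subset\mathbb R^D$ be a closed smooth submanifold of dimension $d$. Let $\nu,\beta>d/2$ and $f_0\in H^\beta(\mathcal M)\cap B^\beta_{\infty,\infty}(\mathcal M)$. The intrinsic Matérn prior of smoothness $\nu$, its sufficiently long truncations, and the extrinsic Matérn prior all satisfy $R_n(\Pi,f_0)\le Cn^{-2\min(\beta,\nu)/(2\nu+d)}$.*

The constant $C$ is allowed to depend on $\mathcal M$. This dependence is our subject.

### 2.2 Related Work

Castillo, Kerkyacharian and Picard [4] obtained contraction rates for heat-kernel priors. Rosa [22] removed the condition $\beta>d/2$ for Sobolev-type priors. Both assume $V(x,r)\asymp r^d$, under which $G_n$ and $L_n$ reduce to the classical rate. Durastanti [8] studies spectral priors on the round sphere. Extrinsic priors with a random length scale adapt to the dimension of a fixed support [28, 32]. Sanz-Alonso [25] gives a non-asymptotic analysis of length scales in Matérn regression. We know of no earlier two-sided bounds that are uniform over collapsing manifolds.

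Several ideas used here are borrowed. Local bandwidths defined through the mass of balls appear in Gaïffas [9] and Kpotufe [12]. Our treatment of random design adapts the exchangeability argument of Mourtada and Rosasco [16]. Our spheres modify metrics of Pan [19], which build on the Ricci limit spaces of Pan and Wei [20]. The anomalous Weyl law on such limits is due to Dai, Honda, Pan and Wei [7].

## 3 Finite-sample Contraction Rates on Compact Riemannian Manifolds

Fix $d\ge2$, $\Lambda\ge1$ and $\beta>0$.

**Assumption 2.** *$\mathcal M$ is a closed connected Riemannian manifold of dimension $d$, with $\mathrm{Ric}\ge-\Lambda$ and $1\le\operatorname{diam}\mathcal M\le\Lambda$.*

Its volume $|\mathcal M|$ may be arbitrarily small. Let $\Delta\ge0$ be the Laplace–Beltrami operator, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and eigenfunctions $\phi_j$ orthonormal in $L^2(\mu)$. Let $P_t=e^{-t\Delta}$, with kernel $p_t$ relative to $\mu$. For continuous $f$, put
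$$
\|f\|_{(\beta)}=\|f\|_\infty+\sup_{t>0}t^{-\beta/2}\|(I-P_t)^\ell f\|_\infty,
\qquad \ell=\lfloor\beta/2\rfloor+1 .
$$
This is a semigroup norm for the Besov space $B^\beta_{\infty,\infty}(\mathcal M)$ of [6, 23], which is the Hölder space when $\beta$ is not an integer.

**Assumption 3.** *The inputs are drawn from $\mu$, and $\|f_0\|_{(\beta)}\le1$.*

We write $R_n(\Pi)$ and $R_n^{\rm mean}(\Pi)$ for the suprema over these $f_0$. Set
$$
N(r)=\int\frac{d\mu(x)}{V(x,r)} .
$$
This is comparable to the covering number of $\mathcal M$ at scale $r$, and $G_n=\inf_r\{r^{2\beta}+N(r)/n\}$.

Constants in $\lesssim$ and $\asymp$ depend only on $d,\Lambda,\beta,\sigma$. In statements about one particular prior they may also depend on its hyperparameters, and on $D$ if it is extrinsic. **They never depend on $n$ or otherwise on $\mathcal M$.** Proofs are in Appendices B and C.

### 3.1 Intrinsic Matérn Gaussian Processes

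**Definition 4.** The *intrinsic Matérn prior* has kernel $\sum_{j\ge0}a_j\phi_j(x)\phi_j(x')$, where $a_j\propto(2\nu/\kappa^2+\lambda_j)^{-\nu-d/2}$ and $\sum_ja_j=\sigma_f^2$. A *truncation* sets $a_j=0$ beyond some index.

**Theorem 5.** *Let $\Pi$ be the intrinsic Matérn prior with $\nu>0$, $\nu+d/2>\beta$ and $1/n\le\sigma_f^2\le\bar\sigma^2$. Put $r=(n\sigma_f^2)^{-1/(2\nu+d)}$. Then*
$$
R_n(\Pi)\asymp r^{2\beta}+\frac{N(r)}n ,
$$
*with constants depending on $\sigma_f$ only through $\bar\sigma$.*

The bandwidth $r$ ignores the shape of $\mathcal M$. For $\nu=\beta$ and $\sigma_f=1$, the risk has order exactly $n^{-2\beta/(2\beta+d)}$ on every manifold in the class, however thin.

### 3.2 Tuned and Truncated Gaussian Processes

One might hope to correct this by tuning the hyperparameters or changing the spectral profile.

**Definition 6.** A *spectral prior* is a centered Gaussian process whose kernel is a uniformly convergent series $\sum_ja_j\phi_j(x)\phi_j(x')$ with $a_0\ge a_1\ge\cdots\ge0$. The weights may depend on $n$ and $\mathcal M$.

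This includes all intrinsic Matérn priors, their truncations, and heat-kernel priors.

**Theorem 7.**

1. *If $\Pi$ is a spectral prior, or a mixture of at most $e^{nG_n}$ spectral priors, then $R_n(\Pi)\gtrsim G_n$. The same holds if one of these components is selected by any data-dependent rule.*
2. *If $\beta>(d-1)/2$, the intrinsic Matérn prior with $\nu=\beta-(d-1)/2$, $\kappa=1$ and a suitable $\sigma_f$ satisfies $R_n(\Pi)\lesssim G_n$.*
3. *If $\beta>d/2$, there are constants $n_0,C_0$ such that $R_n^{\rm mean}(\Pi)\gtrsim G_n$ for $n\ge n_0$ and every intrinsic Matérn prior, truncated or not, with $\nu\ge1/2$, $\kappa\ge C_0n^{-1/d}$ and $\sigma_f>0$.*

*All constants depend only on $d,\Lambda,\beta,\sigma$.*

We always have $nG_n\gtrsim n^{1/(2\beta+1)}$. Part 1 therefore covers hierarchical Bayes and marginal likelihood optimization over very fine grids. Part 3 shows that the obstruction affects point predictions as well as posterior spread.

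The proof is a dichotomy. If the weight at frequency $1/r$ is small compared with $1/n$, the posterior misses oscillations at scale $r$. Otherwise it pays for all $\asymp N(r)$ lower modes, including those that live on regions of very small volume.

### 3.3 Volume-normalized Matérn Gaussian Processes

Let $w(t)\propto t^{\nu-1}e^{-2\nu t/\kappa^2}$ be the Gamma probability density. The intrinsic Matérn kernel is proportional to
$$
\int_0^\infty w(t)\int p_{t/2}(x,z)\;t^{d/2}\;p_{t/2}(z,x')\,d\mu(z)\,dt .
$$
Such mixtures of heat kernels are used in [1, 10]. The factor $t^{d/2}$ stands for the volume of a ball of radius $\sqrt t$, which it describes poorly on a thin manifold. We replace it by $1/p_t(z,z)\asymp V(z,\sqrt t)$.

**Definition 8.** The *volume-normalized Matérn prior* has kernel
$$
k(x,x')=\sigma_f^2\int_0^\infty w(t)\int\frac{p_{t/2}(x,z)\,p_{t/2}(z,x')}{p_t(z,z)}\,d\mu(z)\,dt .
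$$

This definition is intrinsic and does not mention the dimension. On $\mathbb R^d$ the inner integral equals $e^{-|x-x'|^2/4t}$, so the formula gives exactly the Euclidean Matérn kernel. Related volume weights appear in the Besov spaces of [11].

**Theorem 9.** *Let $\Pi$ be the volume-normalized Matérn prior with $\nu=\beta$. For every $\beta>0$ and $n\ge1$,*
$$
R_n(\Pi)\;\asymp\;\inf_{\hat f}\sup_{\|f_0\|_{(\beta)}\le1}\mathbb E\|\hat f-f_0\|_2^2\;\asymp\;L_n .
$$

The infimum runs over all estimators. In particular, no extrinsic model improves on the worst-case risk of this prior by more than a constant, whatever its kernel or embedding.

### 3.4 Extrinsic Matérn Gaussian Processes

For comparisons we need an upper bound for the extrinsic prior. It follows from a standard wavelet count.

**Proposition 10.** *Embed $\mathcal M$ isometrically in $\mathbb R^D$, and let $\Pi$ be the restriction of the Euclidean Matérn process with $\nu=\beta$. If $f_0$ is the restriction of a function in the unit ball of $B^\beta_{\infty,\infty}(\mathbb R^D)$, then $R_n(\Pi,f_0)\lesssim L_n$.*

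We call $f_0$ *doubly smooth* if it satisfies this hypothesis and also $\|f_0\|_{(\beta)}\le1$. We compare intrinsic and extrinsic priors only on doubly smooth functions, so that the notion of smoothness favors neither.

### 3.5 Summary of Results

Clearly $L_n\le G_n$. The next theorem says when the standard intrinsic priors reach the minimax risk $L_n$.

**Theorem 11.**

1. *(Volume.) The intrinsic Matérn prior with $\nu=\beta$ and $\sigma_f=1$ satisfies*
$$\sup_{n\ge1}R_n(\Pi)/L_n\asymp|\mathcal M|^{-2\beta/(2\beta+d)}.$$
2. *(Sectional curvature.) If all sectional curvatures are at least $-\Lambda$, then $G_n\asymp L_n$.*
3. *(Ricci curvature.) For every $d\ge11$ and $\beta>0$ there is $\zeta>0$ with the following property. For every large $n$, some metric on $\mathbb S^d$ has $\mathrm{Ric}\ge1$, diameter in $[1,2\pi]$, and $G_n\gtrsim n^\zeta L_n$.*

Part 2 applies, for example, to all smooth convex hypersurfaces, however thin. Its proof moves a separated set halfway towards a random point. Toponogov's theorem keeps the set separated, and volume comparison makes it avoid regions of small measure.

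## 4 Examples

The first example uses identical hyperparameters for the two standard priors.

**Proposition 12.** *Let $\mathcal M=\mathbb S^1\times(\omega\mathbb S^1)^{d-1}\subset\mathbb R^{2d}$ with $\omega\le n^{-1/(2\beta+1)}$. Take $\nu=\beta$ and $\sigma_f=1$. The extrinsic prior has $R_n(\Pi,f_0)\lesssim n^{-2\beta/(2\beta+1)}$ for every doubly smooth $f_0$. The intrinsic prior has $R_n^{\rm mean}(\Pi,f_0)\gtrsim n^{-2\beta/(2\beta+d)}$ for some doubly smooth $f_0$.*

This torus is flat, so $G_n\asymp L_n$, and tuning removes the gap under the hypothesis of Theorem 7(2). In the next example no tuning does. For $d\ge11$ and $0<\omega\le1$, put
$$
q=\frac{1+\sqrt{d-1}}2>2,\qquad u(t)=\omega^2+\sin^2t,\qquad 0\le t\le\pi/2 .
$$
Let $\mathcal M_\omega$ be $\mathbb S^d$ with the metric
$$
g=dt^2+A(t)^2g_{\mathbb S^{d-2}}+B(t)^2d\theta^2,
\quad
A=\frac{\sqrt\omega\,\sin t}{u^{1/4}},
\quad
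B=\Big(\frac{1+\omega^2}u\Big)^{(q-1)/2}\cos t .
\tag{2}
$$
For small $\omega$, the bulk of this manifold looks two-dimensional. A neighborhood of the circle $t=0$ looks $q$-dimensional but carries little volume.

**Theorem 13.** *The manifold $\mathcal M_\omega$ is smooth, with $\mathrm{Ric}\ge1$ and diameter in $[1,2\pi]$. It has an isometric embedding in $\mathbb R^{D}$, with $D=D(d)$, such that the following holds. For every $\beta>0$ there are $\zeta>0$ and $n_0$, independent of $\omega$, such that for $n_0\le n\le\omega^{-\beta}$:*

1. *$L_n\lesssim n^{-2\beta/(2\beta+q)-\zeta}$. If $\beta\le10$, then $L_n\lesssim n^{-2\beta/(2\beta+2)}$.*
2. *$G_n\gtrsim n^{-2\beta/(2\beta+q)}$. Moreover, there is a doubly smooth $f_0$ at which every spectral prior has*
$$R_n(\Pi,f_0)\gtrsim n^{-2\beta/(2\beta+q)}.$$
*If $\beta>d/2$, the same bound holds for $R_n^{\rm mean}(\Pi,f_0)$ for all priors in Theorem 7(3).*

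By Theorem 9 and Proposition 10, the bounds in part 1 hold for the volume-normalized and extrinsic priors at every doubly smooth function. For instance, take $d=26$ and $\beta=1$, so that $q=3$. These two priors achieve $n^{-1/2}$ without tuning, while no spectral prior beats $n^{-2/5}$. As $d$ grows, the first exponent stays fixed and the second tends to zero.

## 5 Conclusion

The manifold-dependent constants in asymptotic contraction rates can conceal polynomial differences between priors, and these differences can favor the extrinsic model. The cause is that a spectral prior imposes one bandwidth on the whole manifold. A lower bound on sectional curvature makes this harmless, but a lower bound on Ricci curvature does not. Normalizing the heat kernel locally removes the defect.

We have assumed uniform inputs and known smoothness, and we have not treated non-monotone spectral weights. For surfaces, Theorem 11(2) gives $G_n\asymp L_n$. We leave open whether a polynomial gap can occur for $3\le d\le10$.

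## A Preliminaries

Let $\rho$ denote geodesic distance. An *$r$-net* is a maximal $r$-separated set.

### A.1 Volume, Heat Kernel and Spectrum

**Result 14.** *Under Assumption 2, there are constants $C,\delta>0$ such that*
$$
V(x,R)\lesssim(R/r)^dV(x,r)\quad(r\le R),\qquad
V(x,r)\lesssim(r/R)^\delta V(x,R)\quad(r\le R\le\Lambda),
\tag{3}
$$
*and, for $t>0$ and $0\le j\le\ell$,*
$$
|\partial_t^jp_t(x,z)|\lesssim\frac{e^{-\rho(x,z)^2/Ct}}{\min(t,1)^j\,V(z,\sqrt t)},
\qquad
p_t(x,z)\gtrsim\frac1{V(z,\sqrt t)}\ \text{ if }\rho(x,z)\le\sqrt t .
\tag{4}
$$

The first bound in (3) is the Bishop–Gromov inequality [21]. The second is reverse doubling, which follows from doubling and connectedness [6]. For $t\le1$, the bounds (4) are the Gaussian estimates of [13, 24]. For $t>1$ they follow from the semigroup property, since $p_1\asymp1$.

From (3) we get $V(x,r)\gtrsim r^d$ for $r\le\Lambda$, and $V(z,r)\lesssim(1+\rho(x,z)/r)^dV(x,r)$. Summing over dyadic annuli gives, for every $r$-separated set $Z$,
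$$
\sum_{z\in Z}e^{-\rho(x,z)^2/Cr^2}\lesssim1,
\qquad
\int\frac{e^{-\rho(x,z)^2/Cr^2}}{V(z,r)}\,d\mu(z)\lesssim1 .
\tag{5}
$$

Let $J(r)=\#\{j:\lambda_j\le r^{-2}\}$, and let $E_r$ be the orthogonal projection onto the span of the $\phi_j$ with $j\ge J(r)$.

**Lemma 15.** *Every $r$-net has $\asymp N(r)$ points, and $N(r)\gtrsim1/r$. Moreover,*
$$
\sum_{j<J(r)}\phi_j(x)^2\lesssim\frac1{V(x,r)},\qquad J(r)\asymp N(r).
\tag{6}
$$

*Proof.* The integral of $1/V(\cdot,r)$ over a ball of radius $r$ or $r/2$ is $\asymp1$. Around a net, the former balls cover $\mathcal M$ and the latter are disjoint up to null sets. This gives the first claim. A minimizing geodesic of length one gives the second.

The sum in (6) is at most $e\,p_{r^2}(x,x)\lesssim1/V(x,r)$. Integrating gives $J(r)\lesssim N(r)$. Conversely, take the functions $(R-\rho(\cdot,z))_+$ for $z$ in a $2R$-net. They are nonzero on disjoint sets, and by (3) their Rayleigh quotients are $\lesssim R^{-2}$. For $R$ a large multiple of $r$, the min–max principle gives $J(r)\gtrsim N(2R)\gtrsim N(r)$. ∎

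Define $h(x)$ and $r_*$ by
$$
n\,h(x)^{2\beta}\,V(x,h(x))=1,\qquad n\,r_*^{2\beta}=N(r_*).
$$
Both exist and are unique by continuity and monotonicity, and both lie in $[n^{-1/2\beta},\Lambda]$. Inclusion of balls shows that $h$ is 1-Lipschitz. In each infimum in (1), one term increases with $r$ and the other decreases. Hence
$$
L_n\asymp\int h^{2\beta}d\mu=\frac1n\int\frac{d\mu(x)}{V(x,h(x))},
\qquad
r_*^{2\beta}\le G_n\le2r_*^{2\beta}.
\tag{7}
$$

### A.2 Test Functions

For smooth $F$ we have
$$
\|(I-P_t)^\ell F\|_\infty\le\min\big(2^\ell\|F\|_\infty,\ t^\ell\|\Delta^\ell F\|_\infty\big).
\tag{8}
$$
For $r\le\Lambda$, fix an $r$-net $Z_r$ and put $\psi_{r,z}=V(z,r)\,p_{r^2}(\cdot,z)$. By (4), $\|\psi_{r,z}\|_2^2\asymp V(z,r)$, and $\psi_{r,z}\gtrsim1$ within distance $r$ of $z$. By (4), (5) and (8), every signed sum $F=\sum_{z\in Z_r}\pm\psi_{r,z}$ satisfies
$$
\|F\|_\infty\lesssim1,\qquad\|(I-P_t)^\ell F\|_\infty\lesssim\min(1,t/r^2)^\ell .
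\tag{9}
$$

Call $f_0$ a *test function at scale $r$* if $\|f_0\|_{(\beta)}\le1$, $\|f_0\|_\infty\lesssim r^\beta$ and $\|E_rf_0\|_2\gtrsim r^\beta$.

**Lemma 16.** *There is a test function at every scale $r\le\Lambda$.*

*Proof.* Let $s=\eta r$ with $\eta\le1$, and let $F=\sum_{z\in Z_s}\pm\psi_{s,z}$ with independent fair signs. Then $\mathbb E\|F\|_2^2\asymp\sum_zV(z,s)\asymp1$. By (6) and (3),
$$
\mathbb E\|(I-E_r)F\|_2^2\le\sum_zV(z,s)^2\sum_{j<J(r)}\phi_j(z)^2\lesssim\sum_z\frac{V(z,s)^2}{V(z,r)}\lesssim\eta^\delta .
$$
For a small constant $\eta$, some choice of signs therefore has $\|E_rF\|_2\gtrsim1$. By (9), a small constant multiple of $s^\beta F$ is a test function. ∎

### A.3 Two Lemmas on Gaussian Process Regression

**Lemma 17.** *If $k(x,x)\le\bar k$ for all $x$, then*
$$
R_n(\Pi,f_0)\le\Big(1+\frac{\bar k}{\sigma^2}\Big)^2\inf_{g\in\mathbb H}\Big\{\|f_0-g\|_2^2+\frac{\sigma^2}n\|g\|_{\mathbb H}^2\Big\}+2\,\mathbb E\!\int v\,d\mu .
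\tag{10}
$$
*For every finite-dimensional subspace $S\subset L^2(\mu)$,*
$$
\mathbb E\!\int v\,d\mu\le\frac{(\bar k+\sigma^2)\dim S}n+\mathbb E_{f\sim\Pi}\inf_{g\in S}\|f-g\|_2^2 .
\tag{11}
$$

*Proof.* When $f\sim\Pi$, the mean squared error of $m[\boldsymbol y](x)$ given the inputs is $v(x)$. The variance contributed by the noise is part of this error, so it is at most $v(x)$. It remains to bound $\mathbb E\|f_0-m[f_0(\boldsymbol x)]\|_2^2$.

Following [16], draw $n+1$ inputs. Let $\boldsymbol f$ be the vector of values of $f_0$ at them, and let $\mathbf M=\mathbf K+\sigma^2\mathbf I$ be the corresponding matrix. By block inversion, the error in predicting entry $i$ from the others is $(\mathbf M^{-1}\boldsymbol f)_i/(\mathbf M^{-1})_{ii}$. Also $1/(\mathbf M^{-1})_{ii}\le\mathbf M_{ii}\le\bar k+\sigma^2$. The sum of the squared errors is therefore at most $(1+\bar k/\sigma^2)^2$ times
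$$
\sigma^4\boldsymbol f^\top\mathbf M^{-2}\boldsymbol f\le\sigma^2\boldsymbol f^\top\mathbf M^{-1}\boldsymbol f=\min_{g\in\mathbb H}\Big\{\sum_i(f_0-g)(x_i)^2+\sigma^2\|g\|_{\mathbb H}^2\Big\}.
$$
Take expectations, divide by $n+1$, and use exchangeability. This proves (10).

The posterior mean minimizes the error when $f\sim\Pi$. To get (11), compare it with $\sum_je_j\cdot\frac1n\sum_ie_j(x_i)y_i$, where $(e_j)$ is an orthonormal basis of $S$. Each estimated coefficient is unbiased given $f$, with average variance at most $(\bar k+\sigma^2)/n$. ∎

Part 1 of the next lemma is in the spirit of [18].

**Lemma 18.** *Fix $r,\alpha>0$ and put $J=J(r)$.*

1. *On an event of probability at least $3/4$, every spectral prior with $a_{J-1}\ge\alpha\sigma^2/n$ has $\int v\,d\mu\ge\sigma^2J/(n(4+1/\alpha))$.*
2. *Every spectral prior with $a_J\le\alpha\sigma^2/n$ has $\|E_rm[\boldsymbol y]\|_2^2\le\alpha|\boldsymbol y|^2/(4n)$ for all $\boldsymbol y\in\mathbb R^n$.*

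*Proof.* Conditioning on all other coefficients can only reduce the posterior variance of $\langle f,\phi_j\rangle$. That variance is therefore at least $(a_j^{-1}+|\phi_j(\boldsymbol x)|^2/\sigma^2)^{-1}$. By Markov's inequality, $\sum_{j<J}|\phi_j(\boldsymbol x)|^2\le4nJ$ with probability at least $3/4$. Summing over $j<J$ and using convexity of $t\mapsto1/t$ gives part 1.

For part 2, we have $\|E_rg\|_2^2\le a_J\|g\|_{\mathbb H}^2$ for $g\in\mathbb H$, and
$$
\|m[\boldsymbol y]\|_{\mathbb H}^2=\boldsymbol y^\top\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-2}\boldsymbol y\le|\boldsymbol y|^2/(4\sigma^2).\qquad∎
$$

Consequently there is a constant $\alpha_0\in(0,1]$ such that, for a test function $f_0$ at scale $r$,
$$
a_{J(r)}\le\alpha_0\sigma^2/n\quad\Longrightarrow\quad\|E_rm[f_0(\boldsymbol x)]\|_2\le\tfrac14\|E_rf_0\|_2 .
\tag{12}
$$
In this case, since the noise is centered, $R_n^{\rm mean}(\Pi,f_0)\gtrsim r^{2\beta}$.

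## B Proofs

### B.1 Proof of Theorem 5

By (6) and a sum over dyadic scales $s\le1$,
$$
\sum_j(1+\lambda_j)^{-\nu-d/2}\phi_j(x)^2\lesssim\sum_ss^{2\nu+d}s^{-d}\lesssim1 .
$$
The term $j=0$ equals one. Hence $k(x,x)\lesssim\sigma_f^2$ and
$$
a_j\asymp n^{-1}\big(r^2(1+\lambda_j)\big)^{-\nu-d/2}.
$$

*Upper bound.* The bound $\|(I-P_{s^2})^\ell f_0\|_2\le s^\beta$ gives $\|E_sf_0\|_2\lesssim s^\beta$ for all $s$. Take $g=(I-E_r)f_0$ in (10). Then $\|f_0-g\|_2^2\lesssim r^{2\beta}$. Since $2\nu+d>2\beta$, a dyadic sum gives
$$
n^{-1}\|g\|_{\mathbb H}^2\lesssim\sum_{r\le s\le1}(r/s)^{2\nu+d}s^{2\beta}\lesssim r^{2\beta}.
$$
In (11), take $S=\operatorname{span}\{\phi_j:j<J(r)\}$, which has dimension $\asymp N(r)$. Since $N(s)\lesssim(r/s)^dN(r)$ for $s\le r$,
$$
\sum_{j\ge J(r)}a_j\lesssim n^{-1}\sum_{s\le r}(s/r)^{2\nu+d}N(s)\lesssim N(r)/n .
$$

*Lower bound.* We have $a_{J(r)-1}\gtrsim1/n$, so Lemma 18(1) gives $R_n\gtrsim N(r)/n$. For a small constant $\eta$ we have $a_{J(\eta r)}\le\alpha_0\sigma^2/n$. Lemma 16 and (12) then give $R_n\gtrsim r^{2\beta}$. ∎

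### B.2 Proof of Theorem 7

**Proposition 19.** *Let $f_0$ be a test function at a scale $r\in[n^{-1/2\beta},\Lambda]$.*

1. *Let $\mathcal A$ be a family of at most $\exp(2nr^{2\beta})$ spectral priors. Every data-dependent convex combination of their posteriors has risk $\gtrsim\min\{r^{2\beta},N(r)/n\}$ at $f_0$.*
2. *Under the hypotheses of Theorem 7(3), $R_n^{\rm mean}(\Pi,f_0)\gtrsim\min\{r^{2\beta},N(r)/n\}$.*

*Proof.* Put $J=J(r)$.

*Part 1.* Let $\alpha\le\alpha_0$ be a constant to be chosen, and let $e=E_rf_0/\|E_rf_0\|_2$. Consider the priors in $\mathcal A$ with $a_{J-1}<\alpha\sigma^2/n$. For each of them, Lemma 18(2) shows that, given the inputs, $\langle e,m[\boldsymbol\varepsilon]\rangle$ is a centered Gaussian variable with variance at most $\alpha\sigma^2/(4n)$. By a union bound, with probability at least $3/4$ they all satisfy
$$
\langle e,m[\boldsymbol\varepsilon]\rangle^2\le\frac{\alpha\sigma^2\log(8|\mathcal A|)}{2n}\lesssim\alpha r^{2\beta}.
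$$
Choose $\alpha$ so that this is at most $\|E_rf_0\|_2^2/16$. With (12), each of these priors then has
$$
\|m[\boldsymbol y]-f_0\|_2\ge\langle e,f_0-m[\boldsymbol y]\rangle\ge\tfrac12\|E_rf_0\|_2\gtrsim r^\beta .
$$
On the event of Lemma 18(1), all remaining priors have $\int v\,d\mu\gtrsim J/n$. So with probability at least $1/2$, every posterior in the family has expected loss $\gtrsim\min\{r^{2\beta},J/n\}$. The same is then true of every convex combination.

*Part 2.* If $a_{J-1}<\alpha_0\sigma^2/n$, use (12). Otherwise, we show that the noise contributes $\gtrsim J/n$ to the risk of the mean.

Let $W_\sigma:\mathbb R^n\to L^2(\mu)$ be the map $\boldsymbol y\mapsto m[\boldsymbol y]$. The noise contributes $\sigma^2\mathbb E\|W_\sigma\|_{\rm HS}^2$. Put $\tilde\sigma^2=\alpha_0\sigma^2/64$, so that $\tilde\sigma^2\le na_{J-1}/64$. Since
$$
(\mathbf K+\sigma^2\mathbf I)^{-2}\succeq(\tilde\sigma/\sigma)^4(\mathbf K+\tilde\sigma^2\mathbf I)^{-2},
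$$
it suffices to prove $\mathbb E\|W_{\tilde\sigma}\|_{\rm HS}^2\ge J/(4n)$.

We first bound the tail of the kernel. Let $s=\min(r,\kappa)$. For $\lambda_j>s^{-2}$,
$$
\frac{a_j}{a_{J-1}}\le\Big(1+\frac{s^2\lambda_j-1}{2\nu+d}\Big)^{-\nu-d/2}\le\Big(1+\frac{s^2\lambda_j-1}{d+1}\Big)^{-(d+1)/2}.
$$
The second step uses $\nu\ge1/2$ and the fact that $(1+X/2p)^{-p}$ decreases in $p$. For the other indices $j\ge J$ we use $a_j\le a_{J-1}$. By (6) and a dyadic sum,
$$
\tau:=\sup_x\sum_{j\ge J}a_j\phi_j(x)^2\lesssim a_{J-1}s^{-d}.
$$
Now $r^{-d}\le n^{d/2\beta}$ with $d/2\beta<1$, and $\kappa^{-d}\le C_0^{-d}n$. Hence $\tau\le na_{J-1}/64$ once $n_0$ and $C_0$ are large.

Next we use the stability of least squares, as in [5]. Let $\boldsymbol\phi=(\phi_j)_{j<J}$ and $\Gamma=\frac1n\sum_i\boldsymbol\phi(x_i)\boldsymbol\phi(x_i)^\top$. By (6), $J\le\sup|\boldsymbol\phi|^2\lesssim n^{d/2\beta}$. The matrix Chernoff inequality [29] gives
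$$
\mathbb P\big(\lambda_{\min}(\Gamma)<\tfrac12\big)\le J\exp\Big(-\frac n{8\sup|\boldsymbol\phi|^2}\Big)\le\frac14
$$
for $n\ge n_0$. Call the complementary event $\Omega$.

Consider the Bayesian model with $f\sim\Pi$ and noise variance $\tilde\sigma^2$. The least squares estimate of the first $J$ coefficients has error
$$
\Gamma^{-1}\frac1n\sum_i\boldsymbol\phi(x_i)\big((E_rf)(x_i)+\varepsilon_i\big).
$$
Given $f$, the summands are independent and centered. The expected squared error on $\Omega$ is therefore at most $4J(\tau+\tilde\sigma^2)/n\le Ja_{J-1}/8$.

In this model, coefficient $j$ has posterior variance $a_j(1-b_j)$, where
$$
b_j=a_j\,\phi_j(\boldsymbol x)^\top(\mathbf K+\tilde\sigma^2\mathbf I)^{-1}\phi_j(\boldsymbol x)=\langle\phi_j,W_{\tilde\sigma}\phi_j(\boldsymbol x)\rangle\in[0,1].
$$
These numbers are called learnabilities in [26]. The posterior mean does at least as well as least squares, so $\mathbb E[\mathbf 1_\Omega\sum_{j<J}(1-b_j)]\le J/8$. Hence $\mathbb E\sum_{j<J}b_j\ge J/2$. By Cauchy–Schwarz,
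$$
\frac{J^2}4\le\mathbb E\|W_{\tilde\sigma}\|_{\rm HS}^2\cdot\mathbb E\sum_{j<J}|\phi_j(\boldsymbol x)|^2=nJ\,\mathbb E\|W_{\tilde\sigma}\|_{\rm HS}^2 .\qquad∎
$$

Parts 1 and 3 of Theorem 7 follow by taking $r=r_*$ and using Lemma 16 and (7).

For part 2, note that $2\nu+d=2\beta+1$. Take $r=\min(r_*,1)$ and $\sigma_f^2=r^{-2\beta-1}/n\ge1/n$. If $r_*\le1$, then $\sigma_f^2=1/(r_*N(r_*))\lesssim1$ by Lemma 15. Otherwise $\sigma_f^2=1/n$. In both cases Theorem 5 applies, and $r\asymp r_*$ gives $R_n\lesssim G_n$. ∎

### B.3 Proof of Theorem 9

The minimax risk is at most $R_n(\Pi)$. It therefore suffices to bound the former from below and the latter from above.

**Lower bound.** Put $r_j=2^{-j}\Lambda$, and draw
$$
f_0=c\sum_{j\ge0}r_j^\beta\sum_{z\in Z_{r_j}}\xi_{j,z}\psi_{r_j,z}
$$
with independent fair signs $\xi_{j,z}$. Since $2\ell>\beta$, we have $\sum_jr_j^\beta\min(1,t/r_j^2)^\ell\lesssim t^{\beta/2}$. By (9), $\|f_0\|_{(\beta)}\le1$ for a small constant $c$.

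Fix $x$. Choose $j$ with $r_j\le h(x)<2r_j$, and $z\in Z_{r_j}$ within distance $r_j$ of $x$. Condition on all signs except $\xi_{j,z}$. The two remaining values of $f_0(x)$ differ by $\gtrsim h(x)^\beta$. The Kullback–Leibler divergence between the two laws of the data is
$$
2c^2\sigma^{-2}\,n\,r_j^{2\beta}\|\psi_{r_j,z}\|_2^2\lesssim n\,h(x)^{2\beta}V(x,h(x))=1 .
$$
Every test between two laws has error probabilities summing to at least $\frac12e^{-\mathrm{KL}}$ [30, Chapter 2]. Every estimator thus has $\mathbb E(\hat f(x)-f_0(x))^2\gtrsim h(x)^{2\beta}$. Integrate over $x$ and use (7).

**Upper bound.** We apply (10). For $t'\ge t/2$, the bounds (4) give $p_{t'}(x,z)\lesssim p_t(z,z)$. Therefore
$$
\int\frac{p_{t'}(x,z)^2}{p_t(z,z)}\,d\mu(z)\lesssim1 .
\tag{13}
$$
In particular $k(x,x)\lesssim1$. Put $Q_s=I-(I-P_s)^\ell$. This is a linear combination of $P_s,\dots,P_{\ell s}$, and we write $Q_s(x,x')$ for its kernel.

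*Posterior variance.* Fix $x$ and let $s=h(x)^2$. With $f\sim\Pi$, estimate $f(x)$ by $\frac1n\sum_iQ_s(x,x_i)y_i$. Given $f$, this estimate has mean $Q_sf(x)$. Its variance, averaged over $f$, is
$$
\lesssim n^{-1}\|Q_s(x,\cdot)\|_2^2\lesssim\frac1{nV(x,h(x))}=h(x)^{2\beta}.
$$
Its average squared bias is
$$
\sigma_f^2\int_0^\infty w(t)\int\frac{\big[(I-P_s)^\ell p_{t/2}(\cdot,z)\big](x)^2}{p_t(z,z)}\,d\mu(z)\,dt .
$$
For $t\le s$, the inner integral is $\lesssim1$ by (13). For $t>s$, write the $\ell$-th difference as an integral of the $\ell$-th time derivative over $[0,s]^\ell$. By (4) and (5), the inner integral is then $\lesssim(s/\min(t,1))^{2\ell}$. As $\nu=\beta<2\ell$, the total is $\lesssim s^\beta$. The posterior mean does at least as well as this estimate, so $\mathbb Ev(x)\lesssim h(x)^{2\beta}$.

*A norm bound.* The feature map in Definition 8 shows that
$$
\Big\|\int_0^\infty P_{t/2}U(t,\cdot)\,dt\Big\|_{\mathbb H}^2\le\sigma_f^{-2}\int_0^\infty\!\!\int\frac{U(t,z)^2\,p_t(z,z)}{w(t)}\,d\mu(z)\,dt .
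$$
Put $t_j=2^{-j}$ for $j\ge0$. Given finitely many bounded functions $g_j$, choose $U(t,\cdot)=t_j^{-1}P_{t_j-t/2}\,g_j$ for $t_j<t<2t_j$, and $U=0$ otherwise.

We have $(P_\tau g_j)^2\le P_\tau(g_j^2)$. For $\tau\le t_j$, the bounds (3)–(5) also give $P_\tau[1/V(\cdot,\sqrt{t_j})]\lesssim1/V(\cdot,\sqrt{t_j})$. Using the symmetry of $P_\tau$, we obtain
$$
\Big\|\sum_jP_{t_j}g_j\Big\|_{\mathbb H}^2\lesssim\sum_jt_j^{-\beta}\int\frac{g_j(z)^2}{V(z,\sqrt{t_j})}\,d\mu(z).
\tag{14}
$$

*Approximation of $f_0$.* We have $Q_tf_0\to f_0$ uniformly as $t\to0$, and
$$
Q_t-Q_{2t}=\big((I+P_t)^\ell-I\big)(I-P_t)^\ell .
$$
The first factor is $P_t$ times a polynomial in $P_t$. Likewise, $Q_1$ is $P_1$ times a polynomial in $P_1$. Telescoping gives
$$
f_0=\sum_{j\ge0}P_{t_j}u_j,\qquad\|u_j\|_\infty\lesssim t_j^{\beta/2}.
$$
Let $g_j=u_j\mathbf 1\{h\le\sqrt{t_j}\}$ and $g=\sum_jP_{t_j}g_j$, which is a finite sum. By (14), reverse doubling and (7),
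$$
\|g\|_{\mathbb H}^2\lesssim\int\sum_{j:\,\sqrt{t_j}\ge h(z)}\frac{d\mu(z)}{V(z,\sqrt{t_j})}\lesssim\int\frac{d\mu(z)}{V(z,h(z))}\asymp nL_n .
$$
For every $F\in L^2(\mu)$,
$$
|\langle f_0-g,F\rangle|\lesssim\int\sum_{j:\,\sqrt{t_j}<h}t_j^{\beta/2}\,P_{t_j}|F|\,d\mu\lesssim\int h^\beta\sup_{t>0}P_t|F|\,d\mu .
$$
Stein's maximal theorem for symmetric Markov semigroups [27, Chapter III] states that $\|\sup_tP_t|F|\|_2\le C\|F\|_2$, with an absolute constant. Hence $\|f_0-g\|_2^2\lesssim L_n$. Substituting these bounds in (10) gives $R_n(\Pi)\lesssim L_n$. ∎

### B.4 Proof of Proposition 10

The ambient kernel has Hilbert space $H^{\beta+D/2}(\mathbb R^D)$. Take sufficiently regular compactly supported wavelets $\chi_i$, with the scaling functions included at level $0$. Normalize those of level $j$ to have supremum norm $2^{-j\beta}$. They then form a Riesz basis of this space, and functions in the unit ball of $B^\beta_{\infty,\infty}(\mathbb R^D)$ have bounded coefficients [15]. Since the dual basis is bounded, the Matérn process has a mean-square expansion $\sum_i\xi_i\chi_i$ with $\mathbb E\xi_i^2\lesssim1$.

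Let $\mathcal I$ contain, at each level $j$, the wavelets whose support meets $\{x\in\mathcal M:h(x)\le2^{-j}\}$. At each level, boundedly many supports contain a given point. Therefore
$$
\sum_{i\notin\mathcal I}|\chi_i(x)|\lesssim h(x)^\beta\qquad(x\in\mathcal M).
$$
Apply (10) with the partial sum of $f_0$ over $\mathcal I$, and (11) with the span of these wavelets. This gives $R_n\lesssim|\mathcal I|/n+\int h^{2\beta}d\mu$.

To count $\mathcal I$, take a $2^{-j}$-net of $\{h\le2^{-j}\}$. Because $h$ is 1-Lipschitz, it has $\lesssim\int_{\{h\le2^{1-j}\}}V(x,2^{-j})^{-1}d\mu$ points. The embedding does not increase distances, so each point accounts for boundedly many wavelets of level $j$. Summing over $j$ by reverse doubling gives $|\mathcal I|\lesssim\int V(x,h(x))^{-1}d\mu\asymp nL_n$. ∎

## C Curvature and Examples

### C.1 Proof of Theorem 11

*Part 1.* Theorem 5 and $N(r)\lesssim r^{-d}$ give $R_n(\Pi)\asymp n^{-2\beta/(2\beta+d)}$. Bishop's inequality gives $V(x,r)\lesssim r^d/|\mathcal M|$ for $r\le\Lambda$. By (7),
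$$
L_n\gtrsim(|\mathcal M|/n)^{2\beta/(2\beta+d)}.
$$
On a fixed manifold, $h\to0$ uniformly as $n\to\infty$, and small balls have asymptotically Euclidean volume. So the reverse inequality holds for all sufficiently large $n$. This proves part 1.

*Part 2.* Let $r=r_*$, and let $z_1,\dots,z_K$ be an $r$-net, so that $K\asymp N(r)$. For almost every $x$, the minimizing geodesic from each $z_i$ to $x$ is unique. Let $z_i(x)$ be its midpoint. We need two comparison facts.

First, consider polar coordinates about $z_i$. By Bishop's Jacobian comparison [21], the volume density at radius $t$ is, before the cut locus, at most a constant times the density at radius $t/2$. Hence, for all Borel sets $S$,
$$
\mu\{x:z_i(x)\in S\}\le C_1\mu(S).
$$

Second, Toponogov's theorem [3, Chapter 10] shows that $\rho(z_i(x),z_j(x))$ is at least the distance between the corresponding midpoints of a comparison triangle in the plane of curvature $-\Lambda$. That plane's exponential map is bi-Lipschitz on the ball of radius $\Lambda$. The points $z_i(x)$ are therefore $c_1r$-separated. The balls of radius $c_1r/3$ about them are disjoint, so (3) gives
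$$
\sum_iV(z_i(x),r)\le C_2 .
$$

Let $S=\{z:V(z,r)\le2C_2/K\}$. By the second fact, at least half of the midpoints lie in $S$ for almost every $x$. Averaging over $x$ and using the first fact gives $\mu(S)\ge1/(2C_1)$. For $x\in S$,
$$
\inf_{s>0}\Big(s^{2\beta}+\frac1{nV(x,s)}\Big)\ge\min\Big(r^{2\beta},\frac1{nV(x,r)}\Big)\gtrsim r_*^{2\beta}.
$$
Integrating over $S$ gives $L_n\gtrsim G_n$.

*Part 3* follows from Theorem 13 with $\omega=n^{-1/\beta}$. ∎

### C.2 Proof of Proposition 12

Assumption 2 holds with $\Lambda=\pi\sqrt d$. For $\omega\le r\le1$ we have $N(r)\lesssim1/r$. Hence $L_n\le G_n\lesssim n^{-2\beta/(2\beta+1)}$, and Proposition 10 gives the extrinsic bound.

Let $\theta$ be the angle on the first factor, and let $f_0=c\,l^{-\beta}\cos(l\theta)$ with $l=\lceil Cn^{1/(2\beta+d)}\rceil$. This is an eigenfunction with eigenvalue $l^2$. By (8), it is a test function at scale $2/l$ for small $c$. Multiplying by a radial cutoff in the first two coordinates extends it to $\mathbb R^{2d}$, with derivatives of order $j$ bounded by $O(l^{j-\beta})$. So $f_0$ is doubly smooth for small $c$.

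Finally, $a_j\asymp(1+\lambda_j)^{-\beta-d/2}$. For large $C$, the implication (12) applies and gives $R_n^{\rm mean}\gtrsim l^{-2\beta}$. ∎

### C.3 Proof of Theorem 13

Put $\gamma=q-1>1$ and $p=d-2=4\gamma(\gamma+1)$.

**Smoothness and diameter.** At $t=0$, the function $A$ is odd with $A'=1$, and $B$ is even and positive. About $t=\pi/2$, the function $B$ is odd with $B'=-1$, and $A$ is even and positive. Thus (2) is a smooth metric on $\mathbb S^d$ [21].

We have $A\le\sqrt\omega$. Every point is within distance $\pi/2$ of the sphere $t=\pi/2$, which has diameter at most $\pi$. The diameter of $\mathcal M_\omega$ therefore lies in $[\pi/2,2\pi]$.

**Curvature.** The Ricci eigenvalues of a doubly warped product of the form (2) are [21]
$$
-p\frac{A''}A-\frac{B''}B,\qquad
-\frac{B''}B-p\frac{A'B'}{AB},\qquad
-\frac{A''}A+(p-1)\frac{1-A'^2}{A^2}-\frac{A'B'}{AB}.
$$
Write $X=\sin^2t/u\in[0,1]$ and $Y=\cos^2t/u\ge0$. Then $A'/A=(1-X/2)\cot t$ and $B'/B=-(1+\gamma Y)\tan t$. Direct computation gives
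$$
\begin{aligned}
-\frac{A''}A&=1-\frac X2+\Big(\frac32-\frac{5X}4\Big)Y\ \ge\ \frac12+\frac Y4,\\
-\frac{B''}B&=1-3\gamma X-\big((\gamma^2+2\gamma)X-\gamma\big)Y\ \ge\ 1-3\gamma-\frac p4Y,\\
-\frac{A'B'}{AB}&=\Big(1-\frac X2\Big)(1+\gamma Y)\ \ge\ \frac{1+\gamma Y}2 .
\end{aligned}
$$
The first two eigenvalues are thus at least $1+p/2-3\gamma\ge1$. The function $A$ is increasing and concave with $A'(0)=1$, so $A'^2\le1$. The third eigenvalue is therefore at least $1$ as well.

**Part 1.** For any finite partition of $\mathcal M$ into cells $S_i$, taking $r=\operatorname{diam}S_i$ on $S_i$ in (1) gives
$$
L_n\le\sum_i\Big(\mu(S_i)(\operatorname{diam}S_i)^{2\beta}+\frac1n\Big).
\tag{15}
$$
Put $b=p/2=2q(q-1)$. Under $\mu$, the coordinate $t$ has density $\asymp(\sin t)^p\,u^{-p/4-\gamma/2}\cos t$, uniformly in $\omega$. This density is $\lesssim t^{b-\gamma}$, and it is $\asymp1$ on $[\pi/6,\pi/3]$. In particular,
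$$
\mu(t\le2\tau)\lesssim\tau^{b+2-q}.
$$
The fibers $\mathbb S^{d-2}$ have diameter at most $\pi\sqrt\omega\le\pi n^{-1/2\beta}$. This is $\lesssim$ every cell size used below, so we let each cell contain whole fibers.

Let $\tau_0=n^{-1/(2\beta+2+b)}$. For $\tau=2^i\tau_0<\pi/2$ with $i\ge0$, consider the strip $\tau<t\le2\tau$. On it $B\lesssim\tau^{-\gamma}$. Put $r=(n\tau^b)^{-1/(2\beta+2)}$, which is at most $\tau$. Cut $t$ into intervals of length at most $r$, and $\theta$ into intervals of length at most $r\tau^\gamma$. This gives $\lesssim\tau^{2-q}r^{-2}$ cells of diameter $\lesssim r$. Their contribution to (15) is
$$
\lesssim\tau^{2-q}\Big(\tau^br^{2\beta}+\frac1{nr^2}\Big)=2\,n^{-\beta/(\beta+1)}\,\tau^{2-q+b/(\beta+1)}.
\tag{16}
$$

Cut the core $t\le\tau_0$ by $\theta$-intervals of length at most $\tau_0^q$. Two points of one cell can be joined through the level $t=\tau_0$ by a path of length $\lesssim\tau_0$. The core thus contributes
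$$
\lesssim\tau_0^{b+2-q+2\beta}+\tau_0^{-q}/n=2\tau_0^{-q}/n,
$$
which equals (16) at $\tau=\tau_0$.

There are $O(\log n)$ strips, and (16) is a power of $\tau$. Hence
$$
L_n\lesssim\frac{\log n}n\,\max\Big\{n^{2/(2\beta+2)},\ n^{q/(2\beta+2+b)}\Big\}.
$$
Since $2<q<2+b$, both exponents are smaller than $q/(2\beta+q)$. This proves the first claim.

If $\beta\le10$, the exponent of $\tau$ in (16) is positive, because $2q(q-1)>11(q-2)$ for all real $q$. The sum is then geometric and is $\lesssim n^{-\beta/(\beta+1)}$.

**Part 2.** Now put $r=n^{-1/(2\beta+q)}$. Then $r\ge\omega$, and $3r\le\pi/3$ for large $n_0$. On the level $t=2r$, choose $\asymp r^{-q}$ points whose angles $\theta$ are $r^q$-separated.

A path between two of them either leaves the strip $r\le t\le3r$, or stays where $B\gtrsim r^{-\gamma}$. In both cases its length is $\gtrsim r$. By Lemma 15 and (3), $N(r)\gtrsim r^{-q}$. Consequently
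$$
G_n\ge\min\{r^{2\beta},N(r)/n\}\gtrsim n^{-2\beta/(2\beta+q)}.
$$
By Proposition 19, it remains to construct the embedding and a doubly smooth test function at scale $r$.

The function $\iota_1=\sqrt u/2$ is smooth on $\mathcal M_\omega$, and its gradient has length at most $1/2$. So $g-d\iota_1^2$ is a Riemannian metric. By Nash's theorem [17], this metric has a smooth isometric embedding $\iota'$ in $\mathbb R^{d(3d+11)/2}$. Then $(\iota_1,\iota')$ embeds $\mathcal M_\omega$ isometrically.

Fix a nonzero smooth function $\chi$ supported in $(\pi/6,\pi/3)$, with $|\chi|\le1$. For $s=\eta r$, put
$$
F=\chi(t)\sin(t/s),\qquad f_0=c\,s^{\beta+2}\Delta F .
$$
On functions of $t$, we have $\Delta=-\partial_t^2-(pA'/A+B'/B)\partial_t$. On $[\pi/6,\pi/3]$, the first-order coefficient and all its derivatives are bounded uniformly in $\omega$. Hence $|\partial_t^jf_0|=O(s^{\beta-j})$ for each $j$. By (8), $\|f_0\|_{(\beta)}\le1$ for small $c$.

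Also $s^2\Delta F=F+O(s)$, so $\|s^2\Delta F\|_2\gtrsim1$ for small $s$. On the other hand,
$$
\|(I-E_r)s^2\Delta F\|_2\le s^2r^{-2}\|F\|_2\le\eta^2 .
$$
For a small constant $\eta$, it follows that $f_0$ is a test function at scale $r$.

Finally, $\iota_1$ is strictly increasing in $t$. On $[\pi/6,\pi/3]$, its inverse has derivatives of every order bounded uniformly in $\omega$. So $f_0$ is the restriction of a function of the first ambient coordinate whose $j$-th derivative is $O(s^{\beta-j})$. Such a function has bounded norm in $B^\beta_{\infty,\infty}(\mathbb R^D)$. Decreasing $c$ if necessary makes $f_0$ doubly smooth. ∎
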